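# On lookahead, action gaps, and the optimal refinement of bisimulation abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution of an abstract Markov decision process (MDP) can be lifted by copying its actions ("naive" refinement) or by looking ahead in the true model ("smart" refinement). For $\epsilon$-approximate bisimulation abstractions, the known guarantees for the two differ only by the discount factor, yet their observed losses differ by a factor of almost thirty. We identify conditions under which lookahead changes the order of the loss.

Fix the discount factor and a lookahead depth $k\ge1$. Suppose that action gaps below $t$ have probability $O(t^\alpha)$, and that every transition distribution is within $\epsilon^\beta$ of being uniform inside each abstract state. The worst-case loss is then of order $\epsilon^{1+\alpha}$ for naive refinement and $\epsilon^{(1+\alpha)(1+\min\{\alpha,\beta\})}$ for smart refinement. One step of lookahead thus squares the worst-case loss when $\alpha=\beta=1$. No fixed depth improves this exponent when the abstract MDP is the only global information. We give a corrected refinement that attains $\epsilon^{(1+\alpha)(1+k\beta)}$. This is optimal among depth-$k$ methods whose additional memory does not grow with the number of states.

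We also find the exact leading-order losses on large sparse Garnet MDPs with uniform rewards, growing branching factor $b$, and states clustered by reward. On a fixed reward grid, one-step smart refinement wins by a factor of order $b$.

## 1 Introduction

State abstraction makes a large MDP tractable by merging states that behave alike, and the bisimulation metric of [7] is a standard measure of what a merge costs. Once the abstract MDP is solved, its solution must be turned into a policy for the original problem. Tercan and Ozay [16] analyze a naive and a smart way of doing so. Their two suboptimality bounds differ by the discount factor $\gamma$. In their Garnet experiments with $\gamma=0.95$, however, the mean suboptimalities are 1.553 and 0.056. They suggest the action gap phenomenon [6] as the reason.

Action gaps help both policies, so this suggestion leaves the difference unexplained. The guarantees for aggregated and quantized models in [7, 9, 15, 18] are linear in the aggregation error, and contraction credits each step of lookahead with a factor $\gamma$. Action gap bounds [6, 11], like the Newton-step interpretation of greedy policies [4], explain why a loss can be smaller than a value error. They do not show that smart action values are more accurate than naive ones.

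In this paper, we supply the missing ingredient. Bisimulation and model irrelevance control how probability leaves an abstract state. Lookahead benefits from control over how probability *enters* one. If it enters evenly, aggregation errors cancel in the expectation. A bias from maximizing after averaging remains, and action gaps make this bias small. The two effects give the following rates, each with a matching lower bound (Theorem 2).

| Refinement | Worst-case loss | Optimal among |
|---|---|---|
| Naive | $\epsilon^{1+\alpha}$ | depth 0, bounded summary |
| Smart, depth $k\ge1$ | $\epsilon^{(1+\alpha)(1+\min\{\alpha,\beta\})}$ | depth $k$, abstract MDP as summary |
| Corrected, depth $k\ge1$ | $\epsilon^{(1+\alpha)(1+k\beta)}$ | depth $k$, bounded summary |

We then show that the squaring also occurs within nondegenerate families of smooth two-action problems (Theorem 3). We close with an asymptotic solution of the Garnet model (Theorem 4).

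The cancellation has classical relatives. For linear integral equations it is the superconvergence of Sloan's iterated Galerkin method [14], and in policy evaluation it appears as double robustness [17]. Our corrected refinement adapts two-grid iteration [3] and iterative aggregation [5, 13], and its first stage is the aggregated value iteration studied in [18]. What is new, to our knowledge, is the analysis for policy refinement, the exact exponents with their lower bounds, and the Garnet formulas.

## 2 Preliminaries

Let $\mathrm M=(\mathcal S,\mathcal A,\mathrm P,\mathrm r,\gamma)$ be a finite MDP with at least two actions, rewards in $[0,1]$, and $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. We call $\mathrm P(\cdot|s,a)$ a *row*, write $\mathrm Pu(s,a)$ for the expectation of $u$ under it, and set $Tu=\max_a(\mathrm r+\gamma \mathrm Pu)$. Unmarked norms are supremum norms. For an initial distribution $\nu$, the loss of a policy is

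$$\mathcal L(\pi)=\sum_s\nu(s)\big(V^*(s)-V^\pi(s)\big).$$

An abstraction $\phi:\mathcal S\to\mathcal S_\phi$ partitions $\mathcal S$ into *cells*. The operator $\Pi$ replaces a function of the state by its average over each cell. The abstract MDP $\mathrm M_\phi$ averages rewards and cell-to-cell transition probabilities in the same way. Its optimal values are $V_\phi^*$ and $Q_\phi^*$.

**Definition 1.** The bisimulation metric $d_{\rm fix}$ is the fixed point of

$$d(s,s')=\max_a\Big[(1-\gamma)|\mathrm r(s,a)-\mathrm r(s',a)|+\gamma\, T_K(d)\big(\mathrm P(\cdot|s,a),\mathrm P(\cdot|s',a)\big)\Big],$$

where $T_K(d)$ is the Kantorovich distance. We call $\phi$ an *$\epsilon$-approximate bisimulation abstraction* if every cell has $d_{\rm fix}$-diameter at most $\epsilon$.

By [7], $V^*$ is $H$-Lipschitz for $d_{\rm fix}$, and hence so is each $Q^*(\cdot,a)$. These functions therefore vary by at most $\omega:=H\epsilon$ on a cell.

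**Definition 2.** The *backward error* of $\phi$ is $\kappa=\max_{s,a}\|\mathrm P(\cdot|s,a)-\Pi\,\mathrm P(\cdot|s,a)\|_1$, where $\Pi$ acts on the next state.

For Markov chains, $\kappa=0$ is known as deflatability with uniform weights; see [12]. Since $\Pi$ is an orthogonal projection, $\langle p,u-\Pi u\rangle=\langle p-\Pi p,u-c\rangle$ for every row $p$ and every cell-constant function $c$. Hence

$$\|\mathrm P(u-\Pi u)\|\le\kappa\,\|u-c\|.\tag{1}$$

**Definition 3.** Let $\mathrm{gap}(s)$ be the difference between the two largest entries of $Q^*(s,\cdot)$. The *$(\alpha,L)$-gap condition* holds if, under $\nu$ and under every row, $\Pr[\mathrm{gap}\le t]\le(Lt)^\alpha$ for all $t>0$.

The condition is vacuous when $\alpha=0$.

**Remark 1.** Let $\pi$ be greedy for $Q$, where $\|Q-Q^*\|\le e$. Its regret $V^*(s)-Q^*(s,\pi(s))$ is at most $2e$, and vanishes if $\mathrm{gap}(s)>2e$. The state at each time is drawn from $\nu$ or from a mixture of rows. As in [6], the performance difference lemma [8] gives

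$$\|V^*-V^\pi\|\le2He,\qquad \mathcal L(\pi)\le 2He\,(2Le)^\alpha .\tag{2}$$

**Definition 4.** A *depth-$k$ refinement* is a decision rule, possibly randomized and history dependent, that is given $\phi$, $\nu$ and a summary of $\mathrm M$. While acting, it sees its trajectory. It also sees the rewards and rows of all states reachable from a visited state in fewer than $k$ steps. A *bounded summary* consists of $\mathrm M_\phi$ and $B$ further bits computed arbitrarily from the instance. The number $B$ may depend on $\epsilon$, the numbers of cells and actions, and the fixed parameters, but not on $|\mathcal S|$.

## 3 Comparing Naive, Smart, and Corrected Action Values

Write $v=V_\phi^*\circ\phi$. The naive policy $\pi_N$ and the depth-$k$ smart policy $\pi_{S,k}$ are greedy for

$$Q_N(s,a)=Q_\phi^*(\phi(s),a),\qquad Q_{S,k}=\mathrm r+\gamma \mathrm P\,T^{k-1}v .$$

The smart refinement of [16] is $\pi_{S,1}$.

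The corrected refinement adds a cell-constant table at every level of the lookahead. Set $U_0=0$. For $j\ge1$, let $c_j$ solve

$$c_j=\Pi\big[T(U_{j-1}+c_j)-U_{j-1}\big],\tag{3}$$

and put $W_j=U_{j-1}+c_j$ and $U_j=TW_j$. The right side of (3) is a $\gamma$-contraction in $|\mathcal S_\phi|$ unknowns, so $c_j$ exists and is unique. The *corrected policy* $\pi_{C,k}$ is greedy for $Q_{C,k}=\mathrm r+\gamma \mathrm PW_k$. It needs depth $k$ and the tables $c_1,\dots,c_k$.

The first two lemmas bound the errors of these action values. The third extends the mechanism beyond aggregation. We assume the $(\alpha,L)$-gap condition throughout this section.

**Lemma 1.** *For an $\epsilon$-approximate bisimulation abstraction, $\|Q_N-Q^*\|\le H\omega$ and*

$$\|Q_{S,k}-Q^*\|\le\gamma^kH\omega\Big(\frac\kappa2+2(2L\omega)^\alpha\Big).\tag{4}$$

**Lemma 2.** *For an $\epsilon$-approximate bisimulation abstraction,*

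$$\|Q_{C,k}-Q^*\|\le(\gamma H\kappa)^k\,\frac\omega2 .\tag{5}$$

**Lemma 3.** *Let $\|\hat Q-Q^*\|\le\hat\omega$ and $\bar Q=\mathrm r+\gamma \mathrm P\max_a\hat Q$. Suppose that $\hat Q-\bar Q$ is orthogonal to a subspace $\mathcal F\subseteq\mathbb R^{\mathcal S\times\mathcal A}$. Let $\pi^*$ be a deterministic optimal policy. Suppose that, for $s'$ drawn from any row, the law of $(s',\pi^*(s'))$ is within $\kappa_{\mathcal F}$ of $\mathcal F$ in $\ell_1$. Then*

$$\|\bar Q-Q^*\|\le2\gamma H\hat\omega\big(\kappa_{\mathcal F}+(2L\hat\omega)^\alpha\big).$$

The orthogonality holds at every stationary point of expected Q-learning with a differentiable parametrization. There, $\mathcal F$ is spanned by the parameter derivatives of $\hat Q$ multiplied by the data distribution.

**Proof of Lemma 1.** The definition of $\mathrm M_\phi$ gives $Q_N=\Pi Q_{S,1}$, so $v=\max_a\Pi Q_{S,1}$. Let $e=\|Q_{S,1}-Q^*\|$. Then $\|Q_N-Q^*\|\le e+\omega$ and $e\le\gamma\|Q_N-Q^*\|$. This proves the first claim, which also appears in [16].

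For (4), put $J=\min_a\Pi\big(V^*-Q^*(\cdot,a)\big)\ge0$ and write

$$v-V^*=\big(\max_a\Pi Q_{S,1}-\max_a\Pi Q^*\big)-J+(\Pi V^*-V^*).$$

The first term has norm at most $e$.

An action that is optimal at one state of a cell has regret at most $2\omega$ on the whole cell, so $J\le2\omega$. If some state of the cell has gap above $2\omega$, its optimal action is optimal on the whole cell, and $J=0$ there. Thus $J\le2\omega\mathbf 1\{\mathrm{gap}\le2\omega\}$, and $\|\mathrm PJ\|\le2\omega(2L\omega)^\alpha$.

Finally, $V^*$ is within $\omega/2$ of a cell-constant function, so (1) gives $\|\mathrm P(\Pi V^*-V^*)\|\le\kappa\omega/2$. Since $e=\gamma\|\mathrm P(v-V^*)\|$, we obtain

$$e\le\gamma\big(e+2\omega(2L\omega)^\alpha+\kappa\omega/2\big).$$

This is (4) for $k=1$. Each further application of $T$ contracts the error by $\gamma$. □

**Proof of Lemma 2.** For later use, allow a residual of norm at most $\zeta$ in (3). Let $e_j=\|Q_{C,j}-Q^*\|$ for $j\ge1$. Let $e_0\le\omega/2$ be the distance from $V^*$ to the cell-constant functions.

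Since $U_j=\max_aQ_{C,j}$, we have $\|U_j-V^*\|\le e_j$ for $j\ge1$. Equation (3) says that $\|\Pi W_j-\Pi U_j\|\le\zeta$. Therefore $\|\Pi(W_j-V^*)\|\le e_j+\zeta$.

Moreover, $W_j-V^*=c_j+(U_{j-1}-V^*)$ is within $e_{j-1}$ of a cell-constant function. By (1),

$$e_j=\gamma\|\mathrm P(W_j-V^*)\|\le\gamma(e_j+\zeta+\kappa e_{j-1}),$$

that is,

$$e_j\le\gamma H(\kappa e_{j-1}+\zeta).\tag{6}$$

Taking $\zeta=0$ gives (5). □

**Proof of Lemma 3.** Let $e=\|\bar Q-Q^*\|$, and decompose

$$\max_a\hat Q-V^*=\big(\max_a\hat Q-\hat Q(\cdot,\pi^*)\big)+(\hat Q-\bar Q)(\cdot,\pi^*)+(\bar Q-Q^*)(\cdot,\pi^*).$$

The first term lies between $0$ and $2\hat\omega\mathbf 1\{\mathrm{gap}\le2\hat\omega\}$. By orthogonality, the expectation of the second under any row is at most $\kappa_{\mathcal F}\|\hat Q-\bar Q\|\le2\kappa_{\mathcal F}\hat\omega$ in absolute value. The third has norm at most $e$. Hence $e\le\gamma\big(2\hat\omega(2L\hat\omega)^\alpha+2\kappa_{\mathcal F}\hat\omega+e\big)$. □

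The tables can be built without solving $\mathrm M$.

**Corollary 1.** *Suppose that $\gamma H\kappa\le1/2$. Suppose also that a simulator evaluates $\mathrm r$ and $\phi$, samples rows, and samples uniformly from cells. Let $\eta\in(0,1)$ and $k=\lceil\log_2(H/\eta)\rceil$. With probability at least $1-\eta$, tables satisfying $\|Q_{C,k}-Q^*\|\le\eta$ can be computed using $(|\mathcal A||\mathcal S_\phi|H/\eta)^{O(k)}$ calls.*

**Proof of Corollary 1.** Take $\zeta=\eta/(4H)$. Since $e_0\le H/2$, (6) gives $e_k\le\eta$ and $e_j\le H$ for all $j$. Also $\|W_j-V^*\|\le e_j+\zeta+2e_{j-1}$, so all the functions involved are $O(H)$.

The residual $\zeta$ is reached by iterating (3) from zero $O(H\log(H/\zeta))$ times, with error at most $\zeta/(4H)$ per iteration. For each cell, an iteration evaluates at most $k+1$ nested expectations. Replace each by a mean of fresh samples, as in sparse sampling [10]. Errors add across levels. Hoeffding's inequality and a union bound over the sampled trees show that $\mathrm{poly}(|\mathcal A||\mathcal S_\phi|H/\eta)$ samples per expectation suffice. □

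The depth here is logarithmic in $H$, whereas plain sparse sampling uses depth of order $H\log(H/\eta)$.

## 4 Optimal Suboptimality Bounds for Policy Refinement

The following guarantee is our point of comparison.

**Theorem 1 ([16]).** *For an $\epsilon$-approximate bisimulation abstraction, $\|V^*-V^{\pi_N}\|\le2H^3\epsilon$ and $\|V^*-V^{\pi_{S,1}}\|\le2\gamma H^3\epsilon$.*

Fix $\gamma$, $\alpha\ge0$, $\beta\ge0$, $L\ge4$ and $k\ge1$. Let $\mathcal C(\epsilon)$ be the class of finite instances $(\mathrm M,\phi,\nu)$ in which $\phi$ is an $\epsilon$-approximate bisimulation abstraction, $\kappa\le\epsilon^\beta$, and the $(\alpha,L)$-gap condition holds.

**Theorem 2.** *As $\epsilon\to0$, with constants depending only on the fixed parameters,*

$$\sup_{\mathcal C(\epsilon)}\mathcal L(\pi_N)=\Theta\big(\epsilon^{1+\alpha}\big),\tag{7}$$

$$\sup_{\mathcal C(\epsilon)}\mathcal L(\pi_{S,k})=\Theta\big(\epsilon^{(1+\alpha)(1+\min\{\alpha,\beta\})}\big),\tag{8}$$

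$$\sup_{\mathcal C(\epsilon)}\mathcal L(\pi_{C,k})=\Theta\big(\epsilon^{(1+\alpha)(1+k\beta)}\big).\tag{9}$$

*The lower bounds apply more generally:*

- *(7) to every depth-0 refinement with a bounded summary;*
- *(8) to every depth-$k$ refinement with summary $\mathrm M_\phi$;*
- *(9) to every depth-$k$ refinement with a bounded summary.*

*All statements also hold for $\|V^*-V^\pi\|$ in place of $\mathcal L(\pi)$, with the exponents divided by $1+\alpha$.*

The upper bounds follow by inserting Lemmas 1 and 2 into (2). The table entries are bounded in terms of $\gamma$ and $k$, and rounding them to accuracy $\zeta$ changes $Q_{C,k}$ by at most $k\zeta$. The rate (9) is therefore attained with a bounded summary. It remains to prove the lower bounds.

Our instances have actions $\{1,2\}$. A state is *forced with reward $\rho\ge1/4$* if its two rows coincide and its rewards are $(\rho,0)$. Its gap is $\rho\ge1/L$, so it never contributes to a violation of the gap condition. The sink $o$ is absorbing, is forced with reward $1/2$, and forms its own cell. All probability not otherwise specified goes to $o$. We take $\epsilon$ small.

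**Proof of Equations (7) and (9).** We use one construction for all $k\ge0$. Choose $\sigma\in\{\pm1\}^m$. For $u=(i,\pm)$ with $1\le i\le m$, put $\sigma_u=\pm\sigma_i$. The states other than $o$ are $x_{j,u}$ for $0\le j\le k$, and each layer $j$ is one cell. Let $p=\epsilon^\beta/2$. For $k\ge1$ the dynamics are as follows.

- At $x_{0,u}$ both rewards are $1/2$. Action 1 leads to $x_{1,u}$ with probability $p$, and action 2 leads to $o$.
- For $0<j<k$, the state $x_{j,u}$ is forced with reward $1/2$ and leads to $x_{j+1,u}$ with probability $p$.
- The state $x_{k,u}$ is forced with reward $(1+\sigma_u\epsilon)/2$.

For $k=0$, the state $x_{0,u}$ has rewards $((1+\sigma_u\epsilon)/2,\,1/2)$ and leads to $o$. In every case,

$$Q^*(x_{0,u},1)-Q^*(x_{0,u},2)=\sigma_u g,\qquad g=(\gamma p)^k\epsilon/2 .$$

Let $\nu$ spread mass $(Lg)^\alpha$ uniformly over layer 0. Rows reach only forced states, so the gap condition holds. Layer $j$ has diameter at most $(\gamma p)^{k-j}(1-\gamma)\epsilon\le\epsilon$, and $\kappa\le2p=\epsilon^\beta$. The instance belongs to $\mathcal C(\epsilon)$.

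Different choices of $\sigma$ are related by relabeling states within cells. Hence $\mathrm M_\phi$ and the exact tables $c_j$ do not depend on $\sigma$. The depth-$k$ view from $x_{0,u}$ does not depend on $\sigma$ either.

Draw $\sigma$ uniformly, and let $Z$ be the $B$ extra bits. Independence of the signs gives $\sum_iI(\sigma_i;Z)\le B\ln2$. By the inequalities of Pinsker and Jensen, the first action at a uniformly chosen $x_{0,u}$ is wrong with probability at least

$$\frac12-\sqrt{\frac{B\ln2}{2m}}\ge\frac14\qquad\text{when }m\ge8B.$$

For some $\sigma$, therefore, $\mathcal L\ge g(Lg)^\alpha/4$ and $\|V^*-V^\pi\|\ge g/4$. Since $g=\Theta(\epsilon^{1+k\beta})$, the claims follow. □

**Proof of Equation (8).** There is now one hidden sign $\sigma$. The states $x_0,\dots,x_k$ are singleton cells, and $\{y_+,y_-\}$ is one further cell. At $x_0$ both rewards are $1/2$, action 1 leads to $x_1$, and action 2 leads to $o$. The states $x_1,\dots,x_k$ are forced with reward $1/2$, and $x_j$ leads to $x_{j+1}$ for $1\le j<k$. Both $y_\pm$ lead to $o$.

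*Case $\beta\le\alpha$.* Let $y_\pm$ be forced with reward $(1\pm\epsilon)/2$, and let $x_k$ lead to $y_\sigma$ with probability $\epsilon^\beta/2$. Then $\kappa\le\epsilon^\beta$. The advantage of action 1 at $x_0$ is $\sigma g$, where $g=\gamma^{k+1}\epsilon^{1+\beta}/4$.

*Case $\alpha<\beta$.* Let $x_k$ lead to each of $y_\pm$ with probability $\epsilon^\alpha/2$, so that $\kappa=0$. Give $y_\pm$ the rewards $(c\pm t,\,c\mp t)$, where

$$c=\tfrac12-\tfrac38\epsilon,\qquad t=\tfrac{3+\sigma}8\epsilon.$$

These two states have gap $2t\ge\epsilon/2$ and total probability $\epsilon^\alpha\le(L\epsilon/2)^\alpha$, as the gap condition requires. Since $V^*(y_\pm)-V^*(o)=\sigma\epsilon/8$, the advantage at $x_0$ is $\sigma g$, where $g=\gamma^{k+1}\epsilon^{1+\alpha}/8$.

In both cases $d_{\rm fix}(y_+,y_-)\le\epsilon$. Setting $\nu(x_0)=(Lg)^\alpha$ puts the instance in $\mathcal C(\epsilon)$. Neither $\mathrm M_\phi$ nor the depth-$k$ view from $x_0$ depends on $\sigma$. For one of the two signs, the first action is wrong with probability at least $1/2$. Thus $\mathcal L\ge g(Lg)^\alpha/2$ and $\|V^*-V^\pi\|\ge g/2$, with $g=\Theta(\epsilon^{1+\min\{\alpha,\beta\}})$. □

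**Remark 2.** The exponent in (8) exceeds that in (7) exactly when both $\alpha$ and $\beta$ are positive. In this sense, the action gap explanation of [16] is necessary but not sufficient. In the last construction, states in a common cell have identical rows. Model irrelevance with zero transition error therefore cannot replace a small backward error.

### 4.1 Smooth MDPs

Theorem 2 compares worst cases. We next compare the refinements on the same problems.

Let $\mathcal S=[0,1]^d$ and $\mathcal A=\{1,2\}$. Assume that the rewards and the transition densities $p(x'|x,a)$ are $C^1$ on the closed cubes. Take $\nu$ uniform, and form cell averages with Lebesgue measure.

Let $\mathrm M^\theta$ be obtained by adding $\theta\in[\theta_0,\theta_1]$ to the reward of action 1, with rewards remaining in $[0,1]$. The bisimulation metric does not depend on $\theta$, so a clustering based on that metric returns one partition for the whole family. Put $\Delta_\theta=Q_\theta^*(\cdot,1)-Q_\theta^*(\cdot,2)$.

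**Theorem 3.** *Suppose that $\nabla\Delta_\theta\ne0$ wherever $\Delta_\theta=0$, and that $\Delta_{\theta_0}(x)<0<\Delta_{\theta_1}(x)$ for some $x$. Fix $K$ and $k$. Consider any partition, independent of $\theta$, into at most $Kh^{-d}$ Borel cells of positive volume and Euclidean diameter at most $h$. It is an $O(h)$-approximate bisimulation abstraction, and as $h\to0$,*

$$\int_{\theta_0}^{\theta_1}\mathcal L_\theta(\pi_N)\,d\theta=\Theta(h^2),\qquad \sup_\theta\mathcal L_\theta(\pi_{S,1})=O(h^4),\qquad \sup_\theta\mathcal L_\theta(\pi_{C,k})=O(h^{2k+2}).$$

*The lower bound holds for every family of cell-constant policies.*

**Proof of Theorem 3.** Since $d_{\rm fix}\le1$, its Kantorovich term is at most total variation. Hence $d_{\rm fix}(x,y)=O(|x-y|)$. Smoothness in $x'$ gives $\kappa=O(h)$.

The function $\Delta_\theta(x)$ is $H$-Lipschitz in $\theta$, and its gradient in $x$ is jointly continuous. By compactness, there is $c>0$ such that $|\nabla\Delta_\theta|\ge c$ wherever $|\Delta_\theta|\le c$. Near any such point, one directional derivative stays above $c/2$. Integrating along that direction gives, for every set $Z$ of diameter at most $h\le h_0$,

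$$\mathrm{vol}\{x\in Z:|\Delta_\theta(x)|\le t\}\le Cth^{d-1}.\tag{10}$$

For $t>c$ this is trivial. Covering the cube by finitely many sets of diameter $h_0$ gives the gap condition with $\alpha=1$, uniformly in $\theta$, because the densities are bounded. The proofs of (1), (2) and Lemmas 1 and 2 apply with integrals in place of sums. They give the three upper bounds.

For the lower bound, take a ball on which $\Delta_{\theta_0}<0<\Delta_{\theta_1}$. For small $h$, the cells inside it have total volume at least some fixed $v_0>0$. Discard those of volume below $v_0h^d/(2K)$. At least $v_0/2$ of the volume remains.

For each remaining cell $Z$, choose $\theta_Z$ at which $\Delta_\theta$ has mean zero on $Z$. By (10), there is a fixed $\tau>0$ such that $|\Delta_{\theta_Z}|>\tau h$ on at least half of $Z$. Its positive and negative parts have equal means, so each action has mean regret at least $\tau h/4$ on $Z$. Both means stay above $\tau h/8$ while $|\theta-\theta_Z|\le\tau h/(8H)$. The loss is at least the expected regret of the first action. Integrating over $\theta$ and summing over cells gives $\Omega(h^2)$. □

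### 4.2 Garnet MDPs and Discussion

A Garnet MDP [2] has $n$ states and $A\ge2$ actions. Each state-action pair has $b$ distinct, uniformly chosen successors, with weights uniform on the simplex. We take the rewards uniform on $[0,1]$, all these choices independent, and $\nu$ uniform. The rows are sparse, so the backward error is not small. Here the errors cancel statistically.

Partition $[0,1]^A$ into Borel parts, and let $\phi(s)$ be the part containing $\mathrm r(s,\cdot)$. Let $R$ be uniform on the cube, and let $\bar R$ be the centroid of its part. Define

$$\xi=\max_aR_a-\max_a\bar R_a,\qquad \sigma_A^2=\mathrm{Var}\big(\max_aR_a\big)=\frac{A}{(A+1)^2(A+2)},\qquad \lambda=\frac{2\gamma^2}{b+1}.$$

**Theorem 4.** *Fix $A$, $\gamma$, $K$ and $k\ge1$. Let $b\to\infty$ and $\log n/(\log b)^2\to\infty$. Uniformly over nonrandom partitions whose parts have volume at least $b^{-K}$,*

$$\mathbb E\mathcal L(\pi_N)=H\Big(\mathbb E\xi+(1+o(1))\frac A2\lambda\sigma_A^2\Big),\tag{11}$$

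$$\mathbb E\mathcal L(\pi_{S,k})=(1+o(1))\,\frac{HA}2\,\lambda^k\big(\mathrm{Var}\,\xi+\lambda\sigma_A^2\big).\tag{12}$$

**Proof of Theorem 4.** Call an error *negligible* if it is $O(b^{-j})$ for every $j$. Such errors do not affect (11) or (12).

*Reduction to a tree.* Choose $m$ with $m/\log b\to\infty$ and $m\log b=o(\log n)$. Then $\gamma^m$ is negligible and $(Ab)^{m+k}=n^{o(1)}$. Consider the infinite tree in which every vertex has independent rewards and weights, and $b$ new children for each action. The depth-$(m+k)$ neighborhoods of two fixed states can be coupled with two independent trees, with failure probability $n^{-1+o(1)}$. Consequently, the average over states of any $[0,1]$-valued function of the neighborhood has mean squared deviation $n^{-1+o(1)}$ from its tree expectation.

Apply this to the probability of observing a given sequence of parts under a given action sequence of length at most $m$. Apply it also to the same quantity weighted by the last reward. There are $n^{o(1)}$ such functions. By Chebyshev's inequality, all their averages are within $n^{-1/3}$ of the tree values, except with negligible probability.

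On the tree, the reward vectors met along a fixed action sequence are independent and uniform. On the good event, therefore,

$$Q_\phi^*(z,a)=\bar R_a(z)+\gamma H\,\mathbb E\max_{a'}\bar R_{a'}+O(n^{-1/4}).$$

On the same event, every deterministic stationary cell-constant policy $\pi$ has $\nu$-value $H\,\mathbb E\bar R_\pi$, up to a negligible error. In particular, $\pi_N$ has value $H\,\mathbb E\max_a\bar R_a$, up to a negligible error.

On the tree, put $V_0=\max_a\bar R_a+\gamma H\,\mathbb E\max_a\bar R_a$. Let superscript $ai$ denote evaluation at the $i$th child under action $a$. The optimal value $V$ and the lookahead values $V_j$ lie in $[0,H]$ and satisfy the max-type recursions (see [1])

$$V=\max_a(R_a+Y_a),\qquad Y_a=\gamma\sum_iw_{ai}V^{ai},$$

$$V_j=\max_a(R_a+Y_{j,a}),\qquad Y_{j,a}=\gamma\sum_iw_{ai}V_{j-1}^{ai}.$$

The scores used by $\pi_{S,k}$ are within $O(n^{-1/4})$ of $R_a+Y_{k,a}$. Since $R$ is independent of $Y_k$, two of the latter scores are that close with probability $O(n^{-1/4})$. A union bound over $n^{o(1)}$ vertices shows that the two greedy policies agree on the first $m$ levels, except with negligible probability. It therefore suffices to compute on the tree.

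*Propagation of errors.* A tilde denotes subtraction of the mean. The weights satisfy

$$\mathbb E\sum_iw_i^2=\frac2{b+1},\qquad \mathbb E\sum_iw_i^4=O(b^{-3}),\qquad \mathbb E\Big(\sum_iw_i^2\Big)^2=O(b^{-2}).$$

If the $X^i$ are independent copies of $X$, independent of the weights, then $S=\gamma\sum_iw_iX^i$ has

$$\mathrm{Var}\,S=\lambda\,\mathrm{Var}X,\qquad \mathbb E\tilde S^4\le C\big(\lambda^2(\mathrm{Var}X)^2+\lambda^3\,\mathbb E\tilde X^4\big).\tag{13}$$

In particular, $\tilde Y_a$ and $\tilde Y_{j,a}$ are $O(\sqrt\lambda)$ in $L^4$, and their subtracted means do not depend on $a$.

Let $a^*=\arg\max_aR_a$. Adding a fixed vector $y$ to $R$ changes the maximizer with probability $O(\|y\|)$. Hence

$$V=\gamma\,\mathbb EV+\max_aR_a+\tilde Y_{a^*}+\mathrm{err},\qquad \mathbb E\,\mathrm{err}^2=O(\mathbb E\|\tilde Y\|^3)=O(\lambda^{3/2}).$$

The variable $\tilde Y_{a^*}$ is independent of $R$ and has variance $\lambda\,\mathrm{Var}V$. Thus $\mathrm{Var}V\to\sigma_A^2$. Writing $D_j=V-V_j$ and $v_j=\mathrm{Var}D_j$, we also get

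$$v_0=(1+o(1))\big(\mathrm{Var}\,\xi+\lambda\sigma_A^2\big).$$

Since $D_0$ is bounded and $v_0\ge c\lambda$, we have $\mathbb E\tilde D_0^4\le Cv_0^2/\lambda$.

Suppose that $\mathbb E\tilde D_{j-1}^4\le Cv_{j-1}^2/\lambda$, and let $E_{j,a}=Y_a-Y_{j,a}$. By (13),

$$\mathrm{Var}E_{j,a}=\lambda v_{j-1},\qquad \mathbb E\tilde E_{j,a}^4=O\big((\lambda v_{j-1})^2\big).\tag{14}$$

The difference $D_j-\mathbb EE_{j,1}$ is bounded in absolute value by $\|\tilde E_j\|$. It equals $\tilde E_{j,a^*}$ whenever both maxima are attained at $a^*$, an event of probability $1-o(1)$. Cauchy–Schwarz and (14) give $v_j=(1+o(1))\lambda v_{j-1}$ and $\mathbb E\tilde D_j^4=O(v_j^2)$. By induction, (14) holds at $j=k$, with $\lambda v_{k-1}=(1+o(1))\lambda^kv_0$.

*From errors to regret.* Let $G(y)=\mathbb E\max_a(R_a+y_a)$. Then $\partial_aG(y)$ is the probability that $a$ attains the maximum. Let $f$ and $F$ be the uniform density and distribution function. For $a\ne a'$,

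$$\partial_a\partial_{a'}G(y)=-\int f(t-y_a)f(t-y_{a'})\prod_{a''\ne a,a'}F(t-y_{a''})\,dt .$$

The rows of the Hessian sum to zero. It is therefore bounded and continuous, and its diagonal entries at the origin equal 1.

The coordinates of $\tilde Y$ are independent and centered. Taylor's formula and the fourth moment bound give

$$(1-\gamma)\,\mathbb EV=\mathbb EG(\tilde Y)=\mathbb E\max_aR_a+(1+o(1))\frac A2\lambda\sigma_A^2 .$$

Subtracting the value of $\pi_N$ proves (11).

Given the weights and subtrees at the root, the expected regret of the smart action is $G(Y)-G(Y_k)-\nabla G(Y_k)\cdot(Y-Y_k)$. This expression is unchanged when either argument is shifted by a constant vector, so we may center both. They then tend to zero in probability. By Taylor's formula, (14) and Cauchy–Schwarz, the expected regret at the root is

$$(1+o(1))\frac A2\lambda^kv_0.\tag{15}$$

*From regret to loss.* Let $\Lambda\ge0$ be the suboptimality of the smart policy at the root. Its expectation equals (15) plus

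$$\gamma\sum_{a,i}\mathbb E\big[\partial_aG(Y_k)\,w_{ai}\,\Lambda^{ai}\big].$$

In the term $(a,i)$, recompute $Y_k$ with an independent copy of the subtree $ai$. This changes $\partial_aG$ by $O(w_{ai})$, so it changes the sum by $O(1/b)\,\mathbb E\Lambda$. After the replacement, $\Lambda^{ai}$ is independent of the other factors, whose expectations sum to one. Thus $(1-\gamma+O(1/b))\,\mathbb E\Lambda$ equals (15), which proves (12). □

**Remark 3.** If also $\log n=o(b)$, then with probability tending to one, uniformly over pairs of states,

$$d_{\rm fix}(s,s')=(1-\gamma)\|\mathrm r(s,\cdot)-\mathrm r(s',\cdot)\|+o(1).$$

To see this, fix a reward grid of width $\delta$. Hypergeometric and beta tail bounds, with a union bound over rows, show that all rows have the same cell probabilities up to $o(1)$. Lemma 1 of [16] states that within-cell reward differences $\epsilon_R$ and $\ell_1$ differences $\epsilon_P$ in cell probabilities imply cell diameters at most $\epsilon_R+\gamma H\epsilon_P/2$. Every Kantorovich term is therefore at most $\delta+o(1)$, and $\delta$ is arbitrary. This is why we cluster by reward.

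On a fixed reward grid, Theorem 4 says that $\pi_{S,1}$ beats $\pi_N$ by a factor of order $b$. On a grid of width $\delta$ with $\delta^2=o(1/b)$, both $\mathbb E\xi$ and $\mathrm{Var}\,\xi$ are $O(\delta^2)$. The two losses are then of orders $1/b$ and $1/b^2$, so the loss is squared again.

For illustration, take the parameters $A=3$, $b=12$ and $\gamma=0.95$ of [16]. Their abstractions have about eight cells, so we use the $2\times2\times2$ grid, for which $\mathbb E\xi=1/16$ and $\mathrm{Var}\,\xi=23/1280$. The leading terms of (11) and (12) are 1.41 and 0.097, against the reported 1.553 and 0.056. This comparison is only indicative: their MDPs have 30 states, their clusters are not a grid, and their reward law is not specified.

## 5 Conclusions

We determined the optimal exponents for refining a bisimulation abstraction, in terms of action gaps, backward error and lookahead depth. Smart refinement improves on the naive exponent exactly when both structural exponents are positive. Its first step already attains the best exponent available from the abstract MDP. With one correction table per level, every further step multiplies the worst-case action-value error by a factor of the order of the backward error, and no method with a bounded summary has a better rate. On large Garnet MDPs clustered by reward, statistical cancellation produces a gain governed by the branching factor.

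Our rates hold for fixed $\gamma$ and $k$, and we do not claim that their dependence on the horizon is sharp. Theorem 4 does not cover clusters chosen using the sampled transitions. Both questions remain open.
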